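# Disaggregation by Diversity: Identifying Emitter Spectra From One Radio Map Using High-Entropy Priors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-based *spectrum cartography* (SC) models one emitter at a time, and so relies on splitting the sensed radio map into emitter components. Existing guarantees for this step need special structure, such as private frequency bins or low-rank propagation. This work gives a necessary and sufficient condition that involves neither. The spatial loss functions (SLFs) are independent draws from an arbitrary law on nonnegative fields with bounded average log-level. The noise is i.i.d. across sensors with any known law, and a small adversarial perturbation is allowed. When the prior is known, the emitters' spectral shapes can be recovered from one radio map with vanishing failure probability if and only if, at some fixed resolution, two independent SLFs are close with vanishing probability. This holds with as few as two frequency bins and any fixed number of emitters of comparable power. The prior can be replaced by a number of training SLFs that is independent of the state space and of the number of sensors, whereas no untrained estimator has such a guarantee. For bounded SLFs with a known prior, well-conditioned spectra, and Gaussian noise without perturbation, the optimal error is of order $H^{-1/2}$, where $e^{-H}$ is the collision probability. The constants are not explicit.

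## I. Introduction

Spectrum cartography estimates received power over space and frequency from scattered sensors. Shrestha, Fu, and Hong [1] proposed to learn a model of a *single* emitter's SLF and to assemble multi-emitter maps at test time. Later works carried this design to quantized measurements [2] and diffusion priors [3].

The design presumes that the measurements can be attributed to individual emitters. In [1], this is proved when every emitter owns a frequency bin. For crowded spectra, the experiments in [1] suggest that a learned prior still recovers the power spectral densities (PSDs). However, the accompanying theory bounds only the error of the aggregated map, as do the analyses in [2], [3]. It has remained unclear which priors make disaggregation possible, and how much training it takes.

**Contributions.** We answer these questions through the *collision entropy* $H$, the negative log-probability that two independent SLFs are close. A large state space is treated in [1] as an obstacle to training. It turns out to be exactly what robust disaggregation needs. All results use the model of Assumption 1 below.

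- **Disaggregation From a Fixed Training Set.** Once $H$ exceeds a constant, a constant number of training SLFs suffices to recover all spectral shapes to a given accuracy. The running time is linear in the number of sensors. The spectra may overlap fully, and the emitters may outnumber the bins (Theorem 1). Without training, this is impossible (Proposition 1).

- **A Necessary and Sufficient Condition.** For every known prior, the optimal failure probability under small perturbations is bounded above and below by powers of collision probabilities (Theorem 2). Exact posterior sampling inherits the upper bound.

- **Optimal Rate.** With a known bounded prior, well-conditioned spectra, and Gaussian noise, one radio map gives accuracy $H^{-1/2}$, and this order cannot be improved (Theorem 3). This removes the private-bin assumption from the two-stage pipeline of [1] for homogeneous Lipschitz completion networks.

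**Notation.** $X(:,i)$ and $X(r,:)$ are a column and a row of $X$, and $X^\dagger$ is its pseudo-inverse. We write $\mathrm j=\sqrt{-1}$, and $\widehat\pi$ is the characteristic function of a law $\pi$. $D(\cdot\|\cdot)$ and $I(\cdot;\cdot)$ are relative entropy and mutual information. The letters $a,c$ denote positive constants that may change between occurrences.

## II. Problem Statement and Background

### A. Problem Setup and Signal Model

Suppose that $n$ sensors each measure $K\ge2$ frequency bins. Stacking the sensed fibers of the radio map tensor gives

$$Y=CS+N+E\in\mathbb R^{K\times n}.\tag{1}$$

The column $c_r$ of $C\in\mathbb R^{K\times R}$ is the PSD of emitter $r$, and the row $s_r$ of $S$ is its SLF at the sensors. For arrays with $n$ columns, define the metric

$$d(X,X')=\frac1n\sum_{i=1}^n\min\{1,\|X(:,i)-X'(:,i)\|_1\}.$$

**Assumption 1.** Fix $R\ge2$, $\kappa\ge1$, $B>0$, and a known law $\nu$ on $\mathbb R^K$.

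1. The SLFs are i.i.d. with a law $\mu$ carried by $\{s\ge0:\frac1n\sum_i\log(1+s(i))\le B\}$.
2. $C$ lies in the set $\mathcal C$ of nonzero nonnegative matrices whose columns are zero or have $\ell_1$ norm in $[1/\kappa,\kappa]$.
3. The columns of $N$ are i.i.d. with law $\nu$, independently of $S$.
4. $E$ is a *$\delta$-perturbation*: it may depend on all other variables, but $d(E,0)\le\delta$.

We call $(K,R,\kappa,B,\nu)$ the *model constants*. Nothing is assumed about the dependence among the entries of one SLF. Zero columns are allowed, so $R$ is only an upper bound on the number of emitters. The term $E$ covers small modeling errors and a small fraction of faulty sensors.

Scale and order are ambiguous in (1). We therefore compare spectral *shapes*:

$$\vec\ell(C,C')=\max_{c_r\ne0}\ \min_{c'_q\neq0}\left\|\frac{c_r}{\|c_r\|_1}-\frac{c'_q}{\|c'_q\|_1}\right\|_1,\qquad \ell(C,C')=\max\{\vec\ell(C,C'),\vec\ell(C',C)\}.$$

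Both satisfy the triangle inequality. A small $\ell$ means that no shape is missed and none is invented.

**Definition 1 (Collision Entropy).** For independent $s,s'\sim\mu$, let

$$H_\rho(\mu)=-\log\Pr\{d(s,s')\le\rho\}.$$

### B. Prior Art

One line of work identifies $C$ through structure. Nonnegative matrix factorization needs separable or sufficiently scattered factors [4]. The block-term model needs low-rank SLFs [5]. Generic uniqueness results cover noiseless mixtures of parametric sources with a mixing matrix of full column rank [6].

Another line is independent component analysis (ICA) [7], including its nonnegative version [8]. The *distribution* of a mixture of independent non-Gaussian scalars determines the mixing directions, even when the sources outnumber the mixtures [9], [10]. To use this fact on one realization, standard methods assume stationarity with decaying dependence, or a specified form of nonstationarity; see, e.g., [11], [12].

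### C. Challenges of Single-Map Disaggregation

SC offers one draw of each SLF. The sensors are not independent replicates, and a learned prior need not be stationary or mixing. Independent emitters can be strongly correlated across sensors, for instance because both are attenuated in the same basement. Pooling the sensors then violates the ICA model.

Our approach is to restore independence by conditioning on a small amount of information. After this conditioning, the classical argument of [9] shows that an emitter with an ambiguous spectrum has Gaussian readings. A nonnegative Gaussian variable is constant. The SLF would then be nearly determined by little information, which contradicts a large collision entropy.

The conditioning steps adapt the energy-increment method of regularity and pinning lemmas [13]–[16]. Regularization by random samples appears in [14], and an information-theoretic form in [15].

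## III. Proposed Approach

### A. A Rigidity Lemma for One Sensor

Fix a sequence $(u_k)_{k\ge1}$ dense in $\mathbb R^K$, and let $\|f\|_*=\sum_k2^{-k}|f(u_k)|$. For laws $\pi=(\pi_1,\dots,\pi_R)$ on $[0,\infty)$, set

$$\Phi_{C,\pi}(u)=\widehat\nu(u)\prod_r\widehat\pi_r(\langle u,c_r\rangle),\qquad \mathrm{sp}(\pi_r)=\iint\min\{1,|x-y|\}\,d\pi_r(x)\,d\pi_r(y).$$

Thus $\Phi_{C,\pi}$ is the characteristic function of one noisy mixture of independent scalars.

**Lemma 1.** *For $\epsilon,\rho\in(0,1)$, there is $\theta>0$, depending only on them and the model constants, with the following property. Let $\pi,\pi'$ be random $R$-tuples of laws on $[0,\infty)$. Suppose that for all $r$,*

$$\mathbb E\!\int\!\log(1+x)\,d\pi_r\le B,\qquad \mathbb E\!\int\!\log(1+x)\,d\pi'_r\le B,\qquad \mathbb E\,\mathrm{sp}(\pi_r)\ge\rho/4.$$

*If $C,C'\in\mathcal C$ and $\vec\ell(C,C')\ge\epsilon/2$, then $\mathbb E\|\Phi_{C,\pi}-\Phi_{C',\pi'}\|_*\ge\theta$.*

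The proof is in Appendix A.

### B. Sensor Grouping-Assisted Disaggregation

We group the sensors that behave alike on a few training SLFs $x_1,\dots,x_m$. These are i.i.d. with law $\mu$ and independent of $(S,N)$. Let $[x]=\min\{\lfloor mx\rfloor/m,\,m\}$, applied entrywise. Let $\mathcal C_m\subset\mathcal C$ be a finite $1/m$-net in the largest column $\ell_1$ norm.

**Algorithm 1** (parameters $m,\theta$).

1. Draw $t$ uniformly from $\{0,\dots,m-1\}$. Group the sensors $i$ by the value of $([x_1(i)],\dots,[x_t(i)])$.
2. For each group $V$, let $w_V=|V|/n$ and $\varphi_V(u)=|V|^{-1}\sum_{i\in V}e^{\mathrm j\langle u,Y(:,i)\rangle}$.
3. Call $C'\in\mathcal C_m$ *feasible* if there are laws $\pi'_{V,r}$ on the range of $[\cdot]$, with masses in $m^{-3}\mathbb Z$, such that
$$\sum_Vw_V\!\int\!\log(1+x)\,d\pi'_{V,r}\le B\ \ \forall r,\qquad \sum_Vw_V\sum_{k\le m}2^{-k}\big|\varphi_V(u_k)-\Phi_{C',\pi'_V}(u_k)\big|\le\frac\theta2 .$$
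4. Return a feasible $\widehat C$ minimizing $\max_{C'\text{ feasible}}\vec\ell(\widehat C,C')$. If none is feasible, return any element of $\mathcal C$.

For fixed $m$, this takes $O(n)$ operations, since the sizes of the searches in Steps 3 and 4 are bounded independently of $n$.

**Theorem 1 (Disaggregation).** *Let Assumption 1 hold and let $\epsilon,\rho,\beta\in(0,1)$. There are $m,\theta,\delta,H_0>0$, depending only on $\epsilon,\rho,\beta$ and the model constants, such that Algorithm 1 satisfies*

$$\Pr\{\ell(\widehat C,C)>\epsilon\}\le\beta$$

*for every $n$, every $\mu$ with $H_\rho(\mu)\ge H_0$, every $C\in\mathcal C$, and every $\delta$-perturbation.*

The proof is in Appendix B. The training set need not cover the state space: when $H_\rho$ is large, no training SLF is likely to resemble a test SLF. Nevertheless, training cannot be omitted.

**Proposition 1.** *Let $K=R=2$ and $E=0$. For every $n$, every $\nu$, and every estimator that sees only $Y$, there are $C\in\mathcal C$ and a law $\mu$ on $[0,1]^n$ with $H_{1/32}(\mu)\ge n/8$ such that $\Pr\{\ell(\widehat C,C)\ge1/4\}\ge1/8$.*

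The proof is in Appendix C.

## IV. Performance-Enhanced Approach

In this section, the estimator knows $\mu$, as it would with an exact generative model.

### A. Recoverability Analysis

Let $\mathsf{Risk}(\mu,\epsilon,\delta)=\inf_{\widehat C}\sup_{C,E}\Pr\{\ell(\widehat C,C)>\epsilon\}$, where the supremum runs over $\mathcal C$ and all $\delta$-perturbations.

**Theorem 2 (Recoverability).** *Let Assumption 1 hold, with $\epsilon\in(0,1/2)$ and $\rho\in(0,1)$. There are $a,c,\delta_0>0$, depending only on $\epsilon,\rho$ and the model constants, such that for all $n$, $\mu$, and $0<\delta\le\delta_0$,*

$$\tfrac12e^{-H_\delta(\mu)}\le\mathsf{Risk}(\mu,\epsilon,\delta)\le a\,e^{-cH_\rho(\mu)}.$$

*The lower bound holds for every $\delta>0$.*

The proof is in Appendix D. Two emitters with nearly equal SLFs cannot be told apart, and this is the only obstruction:

**Corollary 1.** *For a sequence of priors $\mu_k$ with common model constants and any numbers of sensors, the following are equivalent.*

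- *(a) For every $\epsilon>0$, there is $\delta>0$ with $\mathsf{Risk}(\mu_k,\epsilon,\delta)\to0$.*
- *(b) There is $\rho>0$ with $H_\rho(\mu_k)\to\infty$.*

The upper bound gives (b)⇒(a). The lower bound gives (a)⇒(b), with $\rho=\delta$.

**Remark 1 (Posterior Sampling).** Let $E=0$, and let $C$ be drawn from any law on $\mathcal C$, independently of $(S,N)$. Let $\widetilde C$ be an exact posterior sample, the ideal version of the method in [3]. Then $(\widetilde C,Y)$ and $(C,Y)$ have the same law. As in [17], the triangle inequality gives $\Pr\{\ell(\widetilde C,C)>2\epsilon\}\le2ae^{-cH_\rho}$.

**Remark 2 (Training-Testing Mismatch).** Suppose the true joint law of $S$ has relative entropy $\Delta$ from $\mu^{\otimes R}$. By (4) below, the estimator of Theorem 2 fails with probability at most $(\Delta+\log2)/(cH_\rho-\log a)$, when the denominator is positive. Hence mismatch of order $o(H_\rho)$ is harmless, including dependence between emitters.

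### B. Algorithm Design and Optimal Rate

**Assumption 2.** The law $\mu$ is carried by $[0,1]^n$. The matrix $C\in\mathcal C$ has rank $R$ and $\sigma_{\min}(C)\ge1/\kappa$. The noise law is $\mathcal N(0,\sigma^2I)$ with $\sigma\ge0$, and $E=0$.

We whiten and then rotate, as in ICA [7], but both steps use the prior. Let $\|s\|_n^2=\frac1n\sum_is(i)^2$ and $H=H_\rho(\mu)$, and set

$$k=\Big\lfloor \frac{H}{4\log(9/\rho)}\Big\rfloor,\qquad \tau=1+\sigma^2(4\kappa/\rho+2)^2.$$

Let $\Pi$ project onto the orthogonal complement of the top $k$ eigenvectors of the second-moment matrix of $\mu$. Put $\lambda(s)=\max\{\|s\Pi\|_n,\rho/4\}$ and $\bar s=s/\lambda(s)$. For a list $T$ of sensors, let $p_T$ be the density of $\bar s(T)$ plus $\mathcal N(0,\tau I)$ noise.

**Algorithm 2** (parameters $\eta,t$).

1. Form $\widehat M=\frac1nY\Pi Y^\top-\sigma^2\frac{n-k}nI$. Let $\widehat A\in\mathbb R^{K\times R}$ minimize $\|\widehat M-\widehat A\widehat A^\top\|_F$.
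2. Draw a Haar orthogonal $O_2$, and draw $\Gamma$ uniformly from the Frobenius unit ball. Set $W=O_2\widehat A^\dagger+\eta\Gamma$.
3. Draw a uniformly random ordered list $T$ of $t$ distinct sensors. Form $Z$ by adding independent $\mathcal N(0,\tau I-\sigma^2WW^\top)$ noise to the columns of $WY(:,T)$. If this covariance is not positive semidefinite, return any element of $\mathcal C$.
4. Over a maximal $\eta$-separated set $\mathcal O$ of orthogonal matrices, find $\widehat O$ maximizing $\prod_rp_T\big((\widehat O^\top Z)(r,:)\big)$.
5. Return the entrywise absolute value of $\widehat AO_2^\top\widehat O$.

The algorithm evaluates only single-emitter likelihoods, at most $a\eta^{-R^2}$ of them.

**Theorem 3 (Optimal Rate).**

*(a) Let Assumptions 1 and 2 hold and let $\rho,\epsilon\in(0,1)$. There are constants $a,c_0,c_1$, depending only on $K,R,\kappa,\sigma,\rho$, such that Algorithm 2 with $t=\lfloor c_0H\rfloor$ and $\eta=c_1\epsilon$ satisfies*

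$$\Pr\{\ell(\widehat C,C)>\epsilon\}\le\frac a{H\epsilon^2}.$$

*(b) Let $K=R=\kappa=2$. There are absolute constants $\rho_0,c>0$ and priors on $[0,1]^n$ with arbitrarily large $H=H_{\rho_0}$ for which the following holds. For every $\sigma\ge0$ and every estimator, some $C$ obeying Assumption 2 has $\Pr\{\ell(\widehat C,C)\ge cH^{-1/2}\}\ge1/4$.*

**Corollary 2 (Completion).** *In the setting of Theorem 3(a), let $f$ be a positively homogeneous $L_f$-Lipschitz map from sensed SLFs to complete SLFs, applied row by row. Examples include bias-free ReLU networks. For $\epsilon$ below a constant, with probability at least $1-a/(H\epsilon^2)$,*

$$\|\widehat Cf(\widehat C^\dagger Y)-Cf(C^\dagger Y)\|_F\le aL_f\,\epsilon\,\|Y\|_F .$$

Both proofs are in Appendix E. Blind completion thus approaches completion with known PSDs at rate $H^{-1/2}$.

## V. Examples

**Deep generators.** Let $s=g(z)\in[0,1]^n$, with $z$ uniform on $[0,1]^D$. Suppose that $d(g(z),g(z'))>\rho$ whenever $\|z-z'\|_1>D/6$. Hoeffding's inequality gives $H_\rho\ge D/18$. Here a larger latent dimension improves our guarantees, whereas it weakens the completion bound of [1].

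**Log-normal shadowing.** Let $s(i)=g_i10^{v_i/10}$. The path gains $g_i\ge1$ may be random but are independent of $v$. The field $v$ is centered Gaussian with a fixed positive variance. Let $\bar\varrho$ be its average absolute correlation over all $n^2$ sensor pairs.

Given the gains, each $s(i)$ has a uniformly bounded density. Hence $\mathbb E\,d(s,x)\ge2\rho$ for every fixed $x$, where $\rho>0$ depends only on the variance. The Gaussian maximal correlation inequality gives $\operatorname{Var}d(s,x)\le\bar\varrho/4$. By Chebyshev's inequality, $H_\rho\ge\log(4\rho^2/\bar\varrho)$. This diverges as the sensors spread over many decorrelation distances.

If the level bound in Assumption 1 fails with probability $\gamma\le1/2$, one can condition $\mu$ on it. This lowers $H_\rho$ by at most $\log4$ and adds at most $R\gamma$ to the failure probability.

## VI. Conclusion

For independent nonnegative SLFs with bounded log-level, robust recovery of spectral shapes is governed by the collision probability of the prior. Training is necessary, but a training set of fixed size is enough.

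Some limitations remain. The constants come from compactness, and the algorithms are not claimed to be practical. When $K<R$, we recover the spectral shapes but not the SLFs, and the optimal rate is open. The necessity in Corollary 1 concerns perturbed data; exact data may be identifiable for algebraic reasons [6].

## Appendix A: Preliminaries and Proof of Lemma 1

Write $H=H_\rho(\mu)$. We use four elementary facts.

First, any two points of a $d$-ball of radius $\rho/2$ collide. Hence

$$\mu\{s:d(s,x)\le\rho/2\}\le e^{-H/2}\quad\text{for all }x.\tag2$$

Second,

$$H\le n\,(2B+\log(1+1/\rho)).\tag3$$

To see this, tile $[0,\infty)^n$ by cubes of side $\rho$ with corners $\rho z$, where $z$ is an integer vector. A cube meeting the support has $\prod_i(1+\rho z_i)\le e^{Bn}$. The number of such cubes is at most $e^{2Bn}\big(\sum_{z\ge0}(1+\rho z)^{-2}\big)^n\le e^{2Bn}(1+1/\rho)^n$. Two draws share a cube with probability at least the reciprocal of this number.

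Third, data processing gives, for any event $\mathcal E$,

$$Q(\mathcal E)\log\big(1/P(\mathcal E)\big)\le D(Q\|P)+\log2.\tag4$$

Fourth, let $\varpi(x)=\sum_k2^{-k}\min\{2,(2+\|u_k\|_\infty)x\}$, which tends to $0$ as $x\to0$. Then

$$\frac1n\sum_i\big\|e^{\mathrm j\langle\cdot,X(:,i)\rangle}-e^{\mathrm j\langle\cdot,X'(:,i)\rangle}\big\|_*\le\varpi(d(X,X')).\tag5$$

**The exact case.** This is the classical argument of [9]. Suppose that $\Phi_{C,\pi}=\Phi_{C',\pi'}$, and that $c_r\ne0$ is parallel to no nonzero column of $C'$. We show that $\pi_r$ is a point mass.

Let $y_q\sim\pi_q$ be independent. Merge the columns of $C$ parallel to $c_r$ into one term $c_ry$, so that $y$ is $y_r$ plus an independent variable. Near $u=0$, cancel $\widehat\nu$ and take logarithms of squared moduli. With $\psi(\omega)=\log|\mathbb Ee^{\mathrm j\omega y}|^2$, this gives

$$\psi(\langle u,c_r\rangle)=\sum_{l=1}^p\psi_l(\langle u,d_l\rangle),$$

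where the $\psi_l$ are continuous and no $d_l$ is parallel to $c_r$.

Choose $h_l\perp d_l$ with $\langle h_l,c_r\rangle=1$. Small finite differences along $h_1,\dots,h_p$ annihilate the right side. So all small $p$th differences of $\psi$ vanish, and $\psi$ is a polynomial near $0$.

By Marcinkiewicz's theorem, a characteristic function that is the exponential of a polynomial near $0$ is Gaussian, possibly degenerate. By Cramér's theorem, independent summands of a Gaussian are Gaussian. Both are found in [9]. Applied to the symmetrization of $y$, they show that $y_r$ is Gaussian. Since $y_r\ge0$, it is constant.

**The stable case.** Let $M=32RB/\rho$. The set $\mathcal P_M$ of laws on $[0,\infty)$ with $\int\log(1+x)\le M$ is weakly compact. Consider the tuples $(C,C',\pi,\pi',r)$ such that:

- all $2R$ laws lie in $\mathcal P_M$;
- $\mathrm{sp}(\pi_r)\ge\rho/8$;
- $c_r\ne0$, and its shape is at least $\epsilon/2$ from every shape of $C'$.

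These tuples form a compact set. On it, $\|\Phi_{C,\pi}-\Phi_{C',\pi'}\|_*$ is continuous, and it is positive by the exact case. Hence it is at least some $\theta_0>0$.

For random laws, take $r$ attaining $\vec\ell(C,C')$. We have $\mathrm{sp}(\pi_r)\ge\rho/8$ with probability at least $\rho/8$. By Markov's inequality, some law leaves $\mathcal P_M$ with probability at most $\rho/16$. Thus $\theta=\rho\theta_0/16$ works. ∎

## Appendix B: Proof of Theorem 1

Take $\theta$ from Lemma 1, and choose $\delta$ with $\varpi(\delta)\le\theta/8$. There are at most $g=(m^2+1)^m$ groups. The level bound gives

$$d(s_r,[s_r])\le\eta_m:=\frac1m+\frac B{\log(1+m)}.$$

Let $\pi_{V,r}$ be the empirical law of $[s_r]$ on $V$. With $V$ drawn according to the weights $w_V$, these laws satisfy the logarithmic bound of Lemma 1.

**Step 1: The emitters are nearly independent within groups.** Let $P_t$ average a vector over the groups formed by $x_1,\dots,x_t$. Fix $\omega\in\mathbb R$, and set $f(s)=e^{\mathrm j\omega[s]}$ entrywise and $f^\perp=f-P_tf$. Condition on $t,x_1,\dots,x_t$, and use the normalized inner product on a group $V$.

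Let $h$ have entries of modulus at most one and be independent of $s\sim\mu$. Let $\Sigma_V$ be the second-moment operator of $f^\perp(s)$ on $V$. Since $x_{t+1}$ is an independent copy of $s$,

$$\big(\mathbb E|\langle f^\perp(s),h\rangle_V|^2\big)^2\le\|\Sigma_V\|_{\rm HS}^2=\mathbb E|\langle f^\perp(s),f^\perp(x_{t+1})\rangle_V|^2\le\mathbb E\|(P_{t+1}-P_t)f(s)\|_V^2 .$$

The last step holds because $f^\perp(x_{t+1})$ is fixed by $P_{t+1}$ and has norm at most one on $V$.

The projections are nested, so $\sum_{t<m}\|(P_{t+1}-P_t)f(s)\|_n^2\le1$. Averaging over $V$, the training set, and $t$, Jensen's inequality gives

$$\mathbb E\sum_Vw_V|\langle f^\perp(s),h\rangle_V|\le m^{-1/4}.\tag6$$

Now fix $u$. Apply (6) successively to $s=s_r$ with $\omega=\langle u,c_r\rangle$, taking $h$ to be the conjugate of the product of the factors with index above $r$. This yields

$$\mathbb E\sum_Vw_V\Big|\frac1{|V|}\sum_{i\in V}e^{\mathrm j\langle u,C[S](:,i)\rangle}-\prod_r\widehat\pi_{V,r}(\langle u,c_r\rangle)\Big|\le Rm^{-1/4}.$$

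**Step 2: The truth fits.** Let $\xi=\sum_Vw_V\|\varphi_V-\Phi_{C,\pi_V}\|_*$. By (5), replacing $Y$ with $C[S]+N$ costs at most $\varpi(\delta)+\varpi(\kappa R\eta_m)$.

The noise columns are independent of each other, of $S$, and of the groups. So replacing each $e^{\mathrm j\langle u,N(:,i)\rangle}$ with $\widehat\nu(u)$ costs at most $\sum_Vw_V|V|^{-1/2}\le\sqrt{g/n}$ in expectation. Therefore $\xi\le\theta/8+\xi'$, where $\xi'\ge0$ and

$$\mathbb E\xi'\le\varpi(\kappa R\eta_m)+Rm^{-1/4}+\sqrt{g/n}.$$

**Step 3: The SLFs vary within groups.** Take $m$ with $\eta_m\le\rho/4$. Suppose that $\sum_Vw_V\,\mathrm{sp}(\pi_{V,r})<\rho/4$. Choosing the best value in each group shows that $[s_r]$ is within $\rho/4$ of a groupwise constant quantized field. Then $s_r$ is within $\rho/2$ of that field.

There are at most $(m^2+1)^g$ such fields, and their list is independent of $S$. By (2), this happens for some $r$ with probability at most $R(m^2+1)^ge^{-H/2}$.

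**Step 4: Conclusion.** Choose $m$ large, and then $H_0$ large. By (3), $g/n$ is then small. With probability at least $1-\beta$, we have $\xi\le\theta/4$ and every averaged spread is at least $\rho/4$. We work on this event.

Let $C_0\in\mathcal C_m$ be nearest to $C$. For $m>\kappa$, the two have the same zero columns and $\ell(C,C_0)\le2\kappa/m$. Round the masses of $\pi_{V,r}$ at positive values down to multiples of $m^{-3}$, and move the excess to $0$. This preserves the logarithmic bound and moves mass at most $1/m$.

Replacing $C$ by $C_0$ changes the $r$th factor of $\Phi$ at $u$ by at most $\int\min\{2,\|u\|_\infty x/m\}\,d\pi_{V,r}$. By the level bound, the average of this over $V$ tends to $0$ uniformly as $m\to\infty$. Hence $C_0$ is feasible when $m$ is large.

For any feasible $C'$,

$$\sum_Vw_V\|\Phi_{C,\pi_V}-\Phi_{C',\pi'_V}\|_*\le\theta/4+\theta/2+2^{1-m}<\theta .$$

Lemma 1 gives $\vec\ell(C,C')<\epsilon/2$. In particular, $\vec\ell(C,\widehat C)<\epsilon/2$.

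It also follows that $C_0$ has objective at most $\epsilon/2+2\kappa/m$ in Step 4 of the algorithm. Therefore $\vec\ell(\widehat C,C)\le\vec\ell(\widehat C,C_0)+2\kappa/m\le\epsilon/2+4\kappa/m\le\epsilon$. ∎

## Appendix C: Proof of Proposition 1

Let $C^0=I$ and $C^1=\frac14\begin{pmatrix}3&1\\1&3\end{pmatrix}$, so that $\ell(C^0,C^1)=1/2$. Let $U^0,U^1$ be independent $2\times n$ arrays of independent fair signs multiplied by $1/8$. For $b\in\{0,1\}$, put

$$M^b=\tfrac12\mathbf 1+(C^b)^{-1}C^{1-b}U^{1-b},$$

where $\mathbf 1$ is the all-one array. Given $U^{1-b}$, let $\mu^b$ pick a row of $M^b$ uniformly and add fresh signs of size $1/8$. This law is carried by $[0,1]^n$.

Given the chosen row, each entry differs from any fixed number by at least $1/8$ with probability at least $1/2$, independently. Hoeffding's inequality gives $H_{1/32}(\mu^b)\ge n/8$.

With probability $1/4$, emitters 1 and 2 pick rows 1 and 2. In that case, after averaging over $U^{1-b}$, the data have the law of $\frac12\mathbf 1+C^0U^0+C^1U^1+N$. This law does not depend on $b$.

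The two events $\{\ell(\widehat C,C^b)<1/4\}$ are disjoint. So for some $b$, the averaged failure probability is at least $1/8$. Some value of $U^{1-b}$ gives at least this average. ∎

## Appendix D: Proof of Theorem 2

**Lower bound.** Let $C^0$ have columns $e_1,e_2$, and let $C^1$ have two columns equal to $(e_1+e_2)/2$. All other columns are zero. Then $\ell(C^0,C^1)=1$ and $d(C^0S,C^1S)=d(s_1,s_2)$.

Whenever $d(s_1,s_2)\le\delta$, a $\delta$-perturbation can turn $C^1S+N$ into $C^0S+N$. The two failure probabilities therefore sum to at least $e^{-H_\delta}$.

**Upper bound.** Take $\theta$ from Lemma 1, and choose $\delta_0$ with $\varpi(6\delta_0)\le\theta/4$. The key step is that two different explanations of the same data cannot both be plausible.

**Lemma 2.** *Let $C,C'\in\mathcal C$ satisfy $\vec\ell(C,C')\ge\epsilon/2$. Let $X=(S,N,S',N')$ have a law $Q$ under which $d(CS+N,C'S'+N')\le6\delta_0$. Suppose that the laws of $(S,N)$ and of $(S',N')$ each have relative entropy at most $\Delta$ from $\mu^{\otimes R}\otimes\nu^{\otimes n}$. Then $\Delta+1\ge cH$.*

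*Proof.* All expectations are under $Q$, and we may assume $\Delta<\infty$. To the field $s_r$, attach the feature

$$F(i,k)=e^{\mathrm j\langle u_k,c_r\rangle s_r(i)}.$$

It has norm one in $L^2$ with weights $2^{-k}/n$. Do the same for $s'_r$, using $c'_r$. For each of these $2R$ fields $x$, define

$$e_x(b)=\sup\{\mathbb E\|\mathbb E[F_x\mid W]\|^2:\ I(x;W)\le b\}.$$

This function is nondecreasing and takes values in $[0,1]$.

*Choosing the side information.* Let $\zeta=\theta/(12R)$ and $b_l=(2R+1)^l(\Delta+1)$. By the pigeonhole principle, some $0\le l<\lceil2R/\zeta^2\rceil$ satisfies $e_x(b_{l+1})-e_x(b_l)\le\zeta^2$ for all $x$. Put $b=b_{l+1}$, so that $b\le a(\Delta+1)$.

For each $x$, choose $W_x$ with $I(x;W_x)\le b_l$ that attains $e_x(b_l)$ to within $\zeta^2$. Generate these through independent channels, and call the collection $W$. Then $I(X;W)\le2Rb_l$, and so

$$\Delta+I(X;W)\le b.\tag7$$

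Let $J$ be an independent uniform sensor. Let $\pi_r$ and $\pi'_r$ be the conditional laws of $s_r(J)$ and $s'_r(J)$ given $(W,J)$.

*The sources factor.* Write $S_{-r}$ for the other rows of $S$. Since $I(s_r;S_{-r})\le\Delta$, (7) gives $I(s_r;S_{-r},W)\le b$. By the Pythagorean identity,

$$\mathbb E\big\|\mathbb E[F_{s_r}\mid S_{-r},W]-\mathbb E[F_{s_r}\mid W]\big\|^2\le e_{s_r}(b)-e_{s_r}(b_l)+\zeta^2\le2\zeta^2 .$$

Now remove one factor at a time. It follows that $\mathbb E[\prod_rF_{s_r}\mid W]$ is within $\sqrt2R\zeta$ of $\prod_r\mathbb E[F_{s_r}\mid W]$ in mean weighted $L^1$ norm.

*The noise factors.* The chain rule and (7) give $\mathbb E\,D(Q_{N|S,W}\|\nu^{\otimes n})\le b$. Relative entropy from a product law dominates the sum over its marginals. By Pinsker's inequality, the law of $N(:,J)$ given $(S,W,J)$ is therefore within $\sqrt{2b/n}$ of $\nu$ in mean $L^1$ distance.

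Thus the conditional characteristic function of $(CS+N)(:,J)$ given $(W,J)$ is within $\sqrt2R\zeta+\sqrt{2b/n}$ of $\Phi_{C,\pi}$ in mean $\|\cdot\|_*$ norm. The same holds with primes. Together with (5), this gives

$$\mathbb E\|\Phi_{C,\pi}-\Phi_{C',\pi'}\|_*\le2\sqrt2R\zeta+2\sqrt{2b/n}+\varpi(6\delta_0)\le\theta/2+2\sqrt{2b/n}.\tag8$$

*The sources remain spread.* Suppose that $b\le H/6$. Let $\tilde s_r$ be a conditionally independent copy of $s_r$ given $W$. By convexity and (7), the pair has relative entropy at most $2\,\mathbb E\,D(Q_{s_r|W}\|\mu)\le2b$ from $\mu\otimes\mu$.

By (4), the event $d(s_r,\tilde s_r)\le\rho$ has probability at most $3b/H\le1/2$. Hence $\mathbb E\,\mathrm{sp}(\pi_r)=\mathbb E\,d(s_r,\tilde s_r)\ge\rho/2$. Lemma 1 and (8) now force $b\ge\theta^2n/32$.

In all cases, $b\ge\min\{H/6,\theta^2n/32\}$. The claim follows from (3) and $b\le a(\Delta+1)$. ∎

We build the estimator from robust pairwise tests, following Le Cam [18]. By the level bound, there is a finite set $\mathcal N\subset\mathcal C$, independent of $n$ and $\mu$, with the following property. Every $C$ has a representative $C_0\in\mathcal N$ such that $\ell(C,C_0)\le\epsilon/2$ and $d(CS,C_0S)\le\delta_0$ almost surely.

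Round $Y$ to a lattice, with $d$-error at most $\delta_0$. Its law then lies in the convex set $\mathcal L(C_0)$ of laws of lattice-valued $3\delta_0$-perturbations of $C_0S+N$.

Take $C,C'\in\mathcal N$ with $\ell(C,C')\ge\epsilon/2$, ordered so that $\vec\ell(C,C')\ge\epsilon/2$. For $P\in\mathcal L(C)$ and $P'\in\mathcal L(C')$, let $\alpha=\sum_y\min\{P(y),P'(y)\}$.

If $\alpha>0$, draw $y$ from $\min\{P,P'\}/\alpha$. Then draw $(S,N)$ and $(S',N')$ from their conditional laws given $y$ in the two experiments. Both marginals have density at most $1/\alpha$ relative to $\mu^{\otimes R}\otimes\nu^{\otimes n}$. Lemma 2 applies with $\Delta=\log(1/\alpha)$ and gives $\alpha\le e^{1-cH}$.

Randomized tests on a countable set form a compact convex set. By the minimax theorem, one test has error sum at most $e^{1-cH}$ for all such pairs $P,P'$.

Run these tests for all pairs in $\mathcal N$ at distance at least $\epsilon/2$, and output an unbeaten candidate if there is one. The representative $C_0$ is unbeaten with probability at least $1-|\mathcal N|e^{1-cH}$. In that case, every unbeaten candidate is within $\epsilon/2$ of $C_0$. ∎

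## Appendix E: Proofs of Theorem 3 and Corollary 2

Let $h(P,P')^2=\int(\sqrt{dP}-\sqrt{dP'})^2$. For a unit vector $u$, let $\mathrm{off}(u)$ be its distance from the nearest signed coordinate vector.

**Lemma 3.** *Let $y,y'\in[0,L]^R$ each have independent entries, with $\operatorname{Var}y_r\ge v>0$. Let $U$ be orthogonal and let $\xi\sim\mathcal N(0,\tau I)$ be independent of them. Then*

$$h(Uy+\xi,\ y'+\xi)\ge c\cdot\mathrm{off}(Ue_r),$$

*where $c>0$ depends only on $R,L,\tau,v$.*

*Proof.* A nonconstant bounded variable is not Gaussian, so it has a nonzero cumulant of order at least three. The laws on $[0,L]$ with variance at least $v$ form a compact set. Hence $y_r$ has a cumulant $\chi$ of some order $3\le p\le p_0$ with $|\chi|\ge c$, where $p_0$ and $c$ depend only on $L,v$.

By Cauchy–Schwarz, the moments of the two vectors up to order $p_0$ differ by at most $ah$. So do their cumulants. The order-$p$ cumulant tensor of $y'+\xi$ is diagonal. That of $Uy+\xi$ is a linear combination of the tensors $(Ue_q)^{\otimes p}$.

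Contract $p-2$ indices with $u=Ue_r$. This shows that $\chi uu^\top$ is within $ah$ of a diagonal matrix. Thus $|u_iu_l|\le ah$ for $i\ne l$. Since the largest $|u_i|$ is at least $R^{-1/2}$, we obtain $\mathrm{off}(u)\le ah$. ∎

### A. Proof of Theorem 3(a)

It suffices to prove error $a\epsilon$ and then rescale $\epsilon$. We may assume that $H\epsilon^2$ exceeds any fixed constant. Put $L=4/\rho$, so that $\bar s\in[0,L]^n$.

**Step 1: Whitening.** The unit ball of a $p$-dimensional subspace $\mathcal V$ has a $\rho/4$-net of size at most $(9/\rho)^p$. Since $d(s,s')\le\|s-s'\|_n$, (2) gives

$$\mu\{\operatorname{dist}_{\|\cdot\|_n}(s,\mathcal V)\le\rho/4\}\le(9/\rho)^pe^{-H/2}.\tag9$$

Consequently $k<n$, and $\lambda(s)=\|s\Pi\|_n$ except with probability $e^{-H/4}$.

The matrix $\Sigma=\mathbb E\,s^\top s/n$ has trace at most one, so $\|\Pi\Sigma\Pi\|_2\le1/k$. For $q\ne r$,

$$\mathbb E\big(s_q\Pi s_r^\top/n\big)^2=\operatorname{tr}\big((\Pi\Sigma\Pi)^2\big)\le1/k.$$

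The entries of $\widehat M-\frac1nCS\Pi S^\top C^\top$ are centered and have variance at most $a/n$. Let $A=C\operatorname{diag}(\lambda(s_r))$. Then

$$CS=A\bar S,\qquad \sigma_{\min}(A)\ge\rho/(4\kappa),\qquad \mathbb E\|\widehat M-AA^\top\|_F^2\le a/H .$$

By minimality, $\|\widehat A\widehat A^\top-AA^\top\|_F\le2\|\widehat M-AA^\top\|_F$. We use the standard bound [19, Lemma 5.4]

$$\min_{O_1\text{ orthogonal}}\|\widehat A-AO_1\|_F\le2\,\|\widehat A\widehat A^\top-AA^\top\|_F/\sigma_{\min}(A).$$

The pseudo-inverse is Lipschitz near well-conditioned matrices. By Markov's inequality, except with probability $a/(H\eta^2)$, an orthogonal $O_1=O_1(S,N)$ satisfies

$$\|\widehat A-AO_1\|_F\le\eta,\qquad\|\widehat A^\dagger-O_1^\top A^\dagger\|_F\le\eta.\tag{10}$$

**Step 2: Reduction to an ideal experiment.** The matrix $O=O_2O_1^\top$ is Haar distributed and independent of $(S,N)$. Let $O_*$ be its nearest point in $\mathcal O$. Let $\Delta(O')$ be the Frobenius distance from $O'^\top O_*$ to the signed permutation matrices.

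If (10) holds and $\Delta(\widehat O)\le\epsilon$, then $\widehat AO_2^\top\widehat O$ is within $a\epsilon$ of $A$ times a signed permutation. This gives $\ell(\widehat C,C)\le a\epsilon$. It remains to bound the probability of $\mathcal F=\{\Delta(\widehat O)>\epsilon\}$.

On (10), given $(S,N,O)$, the matrix $W$ is uniform on a ball of radius $\eta$. That ball lies inside the ball of radius $2\eta$ about $OA^\dagger$. At the cost of a factor $2^{RK}$, we may therefore replace $W$ with $OA^\dagger+2\eta\Gamma$, which is independent of $N$.

After this replacement, given $(S,O,\Gamma,T)$, the entries of $Z$ are independent Gaussians with variance $\tau$. Their mean $(O+2\eta\Gamma A)\bar S(:,T)$ is within $a\eta\sqrt t$ of $O_*\bar S(:,T)$ in Frobenius norm.

Let $P_*$ be the experiment with exactly the latter mean. The Gaussian likelihood ratio has second moment at most $e^{a\eta^2t}$. Cauchy–Schwarz then gives

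$$\Pr\{\text{(10) and }\mathcal F\}\le2^{RK}e^{a\eta^2t}P_*(\mathcal F)^{1/2}.\tag{11}$$

From now on, we work under $P_*$ and condition on $O_*$.

**Step 3: Many readings are unpredictable.** Choose $c_0$ so that $tL^2\le\min\{H/4,\rho^2k/64\}$. Reveal the sensors of $T$ and the columns of $Z$ one at a time. Let $b_l$ be the posterior mean of $\bar s_r$ before step $l$.

If $\|\bar s_r-b_l\|_n\le\rho/4$, then $s_r$ is within $\rho/4$ of the line spanned by $b_l$. If the observations were pure noise, (9) would bound the probability of this event by $(9/\rho)e^{-H/2}$. The likelihood ratio of row $r$ of $O_*^\top Z$ against pure noise has second moment at most $e^{tL^2}$. So the true probability is at most $ae^{-H/8}$.

By Markov's inequality and a union bound, except with probability $ate^{-H/8}$, this event has posterior probability at most $1/2$ for all $r,l$. In that case, the posterior variance averaged over all sensors is at least $\rho^2/32$. The sensors already used contribute at most $tL^2/n\le\rho^2/64$.

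Put $v=\rho^2/128$. The next sensor then has posterior variance at least $v$ with conditional probability at least $v/L^2$.

Let $\mathcal G$ be the event that, for every $r$, at least $tv/(2L^2)$ steps have posterior variance at least $v$. Azuma's inequality gives $P_*(\mathcal G^c)\le ae^{-ct}$.

**Step 4: Likelihood comparison.** Let $p_{O'}$ be the likelihood in Step 4 of the algorithm. Under each $O'$, the rows of $\bar S$ remain independent given the past columns. The predictive law of the next column is thus that of $O'(y'+\xi)$, with $y'$ as in Lemma 3.

Let $\alpha_l=1-h^2/2$ be the Hellinger affinity between the predictive laws under $O'$ and $O_*$ at step $l$. Successive conditioning gives

$$\mathbb E_*\Big[\sqrt{p_{O'}/p_{O_*}}\ \Big/\prod_l\alpha_l\Big]=1.$$

Some column of $O'^\top O_*$ has $\mathrm{off}\ge\Delta(O')/(4\sqrt R)$. Indeed, orthonormal columns within distance $1/2$ of signed coordinate vectors must use distinct coordinates, and $\Delta(O')\le2\sqrt R$ always holds.

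On $\mathcal G$, Lemma 3 therefore gives $\prod_l\alpha_l\le e^{-ct\Delta(O')^2}$. It follows that

$$P_*\{\mathcal G,\ p_{O'}\ge p_{O_*}\}\le e^{-ct\Delta(O')^2}.$$

By a volume argument, at most $a(x/\eta)^{R^2}$ points of $\mathcal O$ have $\Delta(O')\le x$, for $x\ge\eta$. Summing over shells of width $\epsilon$ gives

$$P_*(\mathcal F)\le a(\epsilon/\eta)^{R^2}e^{-ct\epsilon^2}+ae^{-ct}.$$

Take $\eta=c_1\epsilon$ with $c_1$ small. Then (11) is at most $ae^{-cH\epsilon^2}$. Adding the failure probability of (10) proves the claim. ∎

### B. Proof of Theorem 3(b)

Fix a continuously differentiable $\psi$, compactly supported in $(0,1)$, with $\int\psi^2=1$. Split the sensors into $D$ equal blocks. Let the SLF be constant on each block, with i.i.d. block values of density $\psi^2$. Let $2\rho_0$ be the mean distance between two such values. Hoeffding's inequality gives $H_{\rho_0}\ge2\rho_0^2D$.

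For $0\le\zeta\le1/4$, let $C_\zeta=[(1-\zeta)e_1+\zeta e_2,\ e_2]$. This matrix obeys Assumption 2, and $\ell(C_0,C_\zeta)=2\zeta$. The square root of the density of one noiseless block is

$$|\det C_\zeta|^{-1/2}\prod_r\big|\psi\big((C_\zeta^{-1}x)_r\big)\big|,$$

which is Lipschitz in $\zeta$ as an element of $L^2$. Hence the data laws under $C_0$ and $C_\zeta$ satisfy $h^2\le aD\zeta^2$. Adding noise cannot increase this distance.

For $\zeta=cD^{-1/2}$, their total variation distance is at most $1/2$. Every estimator then has error at least $\zeta$ with probability at least $1/4$ under one of them. Finally, $\zeta\ge cH_{\rho_0}^{-1/2}$. ∎

### C. Proof of Corollary 2

By homogeneity, both reconstructions are unchanged if the columns are permuted or normalized in $\ell_1$. After normalization, the columns of $C$ are at least $\kappa^{-2}$ apart. For small $\epsilon$, the event $\ell(\widehat C,C)\le\epsilon$ thus matches the columns bijectively and gives $\|\widehat C-C\|_F+\|\widehat C^\dagger-C^\dagger\|_F\le a\epsilon$.

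The difference of the two reconstructions equals

$$(\widehat C-C)f(\widehat C^\dagger Y)+C\big(f(\widehat C^\dagger Y)-f(C^\dagger Y)\big).$$

The bound follows from $f(0)=0$ and the Lipschitz property. ∎

## References

[1] S. Shrestha, X. Fu, and M. Hong, "Deep spectrum cartography: Completing radio map tensors using learned neural models," arXiv:2105.00177, 2021.

[2] S. Timilsina, S. Shrestha, and X. Fu, "Quantized radio map estimation using tensor and deep generative models," arXiv:2303.01770, 2023.

[3] L. Xu, R. Shrestha, and X. Fu, "Completing radio map tensors via factor diffusion posterior sampling," arXiv:2610.15980, 2026.

[4] X. Fu, K. Huang, N. D. Sidiropoulos, and W.-K. Ma, "Nonnegative matrix factorization for signal and data analytics: Identifiability, algorithms, and applications," arXiv:1803.01257, 2018.

[5] G. Zhang, X. Fu, J. Wang, X.-L. Zhao, and M. Hong, "Spectrum cartography via coupled block-term tensor decomposition," *IEEE Trans. Signal Process.*, 2020.

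[6] I. Domanov and L. De Lathauwer, "Generic uniqueness of a structured matrix factorization and applications in blind source separation," arXiv:1601.01173, 2016.

[7] P. Comon, "Independent component analysis, a new concept?" *Signal Processing*, 1994.

[8] M. Plumbley, "Conditions for nonnegative independent component analysis," *IEEE Signal Process. Lett.*, 2002.

[9] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[10] J. Eriksson and V. Koivunen, "Identifiability, separability, and uniqueness of linear ICA models," *IEEE Signal Process. Lett.*, 2004.

[11] F. Bachoc, M. G. Genton, K. Nordhausen, A. Ruiz-Gazen, and J. Virta, "Spatial blind source separation," *Biometrika*, 2020.

[12] D.-T. Pham and J.-F. Cardoso, "Blind separation of instantaneous mixtures of nonstationary sources," *IEEE Trans. Signal Process.*, 2001.

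[13] A. Frieze and R. Kannan, "Quick approximation to matrices and applications," *Combinatorica*, 1999.

[14] Y. Ishigami, "A simple regularization of hypergraphs," preprint, 2006.

[15] T. Tao, "Szemerédi's regularity lemma revisited," *Contrib. Discrete Math.*, 2006.

[16] A. Montanari, "Estimating random variables from random sparse observations," *Eur. Trans. Telecommun.*, 2008.

[17] A. Jalal, S. Karmalkar, A. G. Dimakis, and E. Price, "Instance-optimal compressed sensing via posterior sampling," in *Proc. ICML*, 2021.

[18] L. Le Cam, *Asymptotic Methods in Statistical Decision Theory*. Springer, 1986.

[19] S. Tu, R. Boczar, M. Simchowitz, M. Soltanolkotabi, and B. Recht, "Low-rank solutions of linear matrix equations via Procrustes flow," in *Proc. ICML*, 2016.
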